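# Learning the Transform of the Tensor Nuclear Norm at No Cost: Exact Phase Transition, Spurious Minima and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive tensor nuclear norm is minimized jointly over a tensor and a column-orthogonal transform. Simulations have suggested that this nonconvex model recovers as much as the convex model that is given the true transform. We prove this for Gaussian measurements and semi-random slices of rank proportional to their size: the two models have the same explicit phase transition. We also show that the joint model has exponentially many spurious strict local minima. Nevertheless, for Gaussian slices and a sufficiently thin transform, learning the columns one at a time from random starts reaches the same transition in polynomial time. All three results use one fact: the expected nuclear norm of a mixture of the slices is concave in the squared mixing weights.

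## 1 Introduction

Hyperspectral images and videos often have frontal slices of low rank once a suitable transform is applied along the third mode. The tensor nuclear norm (TNN), which comes from the t-SVD [2], adds up the nuclear norms of these slices. For a transform fixed in advance, minimizing it gives exact recovery from random entries [3, 4] or Gaussian measurements [5].

The right transform is rarely known, and several methods learn it from the data [1, 6, 7]. The adaptive TNN (ATNN) of [1] uses a column-orthogonal matrix (COM), and alternates singular value thresholding with a Procrustes step. That work raises three questions.

1) **Cost of learning.** Figure 1 of [1] shows nearly identical phase diagrams for the known and the learned transform. Are the transitions the same? The proof in [1] treats the learned matrix as fixed. It also asserts that any two COMs of equal size differ by a rotation (Supplement, Theorem 2), which fails for nonsquare matrices.

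2) **Role of the third mode.** How does the transition depend on the number of columns? This is left open in [1].

3) **Optimization.** Can a local method find the transform?

We answer the first two questions, to leading order, for Gaussian measurements. The answer to the third is negative for joint updates from an arbitrary start and positive for sequential updates. Table 1 compares the guarantees.

Table 1: Recovery guarantees for transformed TNN models.

| | [3, 4, 5] | [1, 6] | This paper |
|---|---|---|---|
| Transform learned? | ✗ | ✓ | ✓ |
| Proof covers the learned transform? | n/a | ✗ | ✓ |
| Exact transition? | ✗ | ✗ | ✓ |

The transition of the convex matrix problem is known [8, 9], and we use Gordon's comparison [10, 11] in the standard way. The difficulty is to control all transforms at all error scales without losing a constant. Our concavity lemma is a matrix counterpart of a property of scalar Gaussian mixtures [12]. Unmixing random matrices by spectral contrasts is studied in [13]. The one-column iteration is essentially that of [14], and our ratio argument follows the analysis of dictionary learning in [15]. The refinement step is the Gauss–Newton method of [16].

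## 2 Notations and Preliminaries

### 2.1 Notations

For $\mathcal X\in\mathbb R^{n\times n\times n_3}$ with frontal slices $X^{(k)}$, put $\mathcal X[l]=\sum_k l_kX^{(k)}$. A COM is a matrix $L=[l_1,\dots,l_{r_3}]\in\mathbb R^{n_3\times r_3}$ with $L^TL=I$. For $\mathcal Z$ with slices $Z_1,\dots,Z_{r_3}$, write
$$\mathcal Z\times_3L=\sum_sZ_s\otimes l_s,\qquad \|\mathcal Z\|_*=\sum_s\|Z_s\|_* .$$
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The operator $\mathrm{SVT}_\tau$ soft-thresholds singular values, and $\mathrm{clip}_\tau=\mathrm{id}-\mathrm{SVT}_\tau$. The nearest COM to a matrix is $\mathrm{polar}(\cdot)$.

Throughout, $n\to\infty$, and we assume
$$\zeta:=\sqrt{n_3\log n}\,/\,n\to0 .$$
"W.h.p." means with probability tending to one. Constants $c,C>0$ depend only on parameters declared fixed.

### 2.2 Adaptive Transformation

Let $u_1,\dots,u_r\in\mathbb R^{n_3}$ be arbitrary orthonormal vectors, with $r\le r_3\le n_3$. The ground truth is
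$$\mathcal X_0=\sum_{j=1}^rM_j\otimes u_j,\qquad M_j=A_jB_j^T. \tag{1}$$
Here $A_j\in\mathbb R^{n\times R_j}$ is deterministic with full column rank, and the $B_j\in\mathbb R^{n\times R_j}$ have independent $N(0,1/n)$ entries. Put $\beta_j=R_j/n$ and $\nu=\sum_j\|M_j\|_*$. The index $0$ denotes the zero slice, so $A_0=M_0=0$ and $\beta_0=0$.

## 3 Tensor Recovery via ATNN Minimization

### 3.1 Models

We observe $y=\Phi(\mathcal X_0)\in\mathbb R^m$. The linear map $\Phi$ has independent $N(0,1/n)$ entries and is independent of $\mathcal X_0$. Let $L_0$ be a fixed COM whose first columns are $u_1,\dots,u_r$. The oracle model and the learned model are
$$\min_{\mathcal Z}\ \|\mathcal Z\|_*\quad\text{s.t. }\Phi(\mathcal Z\times_3L_0)=y, \tag{2}$$
$$\min_{\mathcal Z,L}\ \|\mathcal Z\|_*\quad\text{s.t. }\Phi(\mathcal Z\times_3L)=y,\ \ L^TL=I. \tag{3}$$
We also use the penalized objective $F(\mathcal Z,L)=\lambda\|\mathcal Z\|_*+\|\Phi(\mathcal Z\times_3L)-y\|$.

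### 3.2 Separation Condition

**Definition 1 (Separation).** Let $\Pi_j$ project onto the orthogonal complement of the range of $A_j$. The left factors are $K$-separated if $\|A_i\|\le K$ and $\|\Pi_jA_i\|_F^2\ge n/K$ whenever $1\le i\le r$, $0\le j\le r$ and $i\ne j$.

**Definition 2 (Gaussian model).** Fix $\beta\in(0,1)$. Take $r_3=r$ and $R_j=R=\lfloor\beta n\rfloor$, and draw the $A_j$ with independent $N(0,1/R)$ entries.

Up to scale, Definition 2 is the distribution simulated in [1]. Its left factors are $K(\beta)$-separated w.h.p.

### 3.3 Main results

Define
$$\psi(\beta,\lambda)=\beta(2-\beta+\lambda^2)+\frac{1-\beta}{\pi}\int_0^2\big(x\sqrt{1-\beta}-\lambda\big)_+^2\sqrt{4-x^2}\,dx,$$
$$m(\lambda)=n^2\Big[\sum_{j=1}^r\psi(\beta_j,\lambda)+(r_3-r)\psi(0,\lambda)\Big].$$
Let $m_*=\min_{\lambda\ge0}m(\lambda)$ and $\psi_*(\beta)=\min_{\lambda\ge0}\psi(\beta,\lambda)$.

**Theorem 1 (Phase transition).** *Fix $K$ and $\varepsilon\in(0,1)$, and let the left factors be $K$-separated.*

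*(a) Let $m\ge m_*+\varepsilon n^2r_3$. W.h.p., every minimizer of (2) or (3) returns $\mathcal X_0$, and every optimal $L$ contains $u_1,\dots,u_r$ among its columns, up to sign. Moreover, for a deterministic $\lambda\in[c,2]$, all $\mathcal Z$ and all COMs $L$ satisfy*
$$F(\mathcal Z,L)-\lambda\nu\ \ge\ c\sqrt{nr_3}\,\|\mathcal Z\times_3L-\mathcal X_0\|_F. \tag{4}$$

*(b) Let $m\le m_*-\varepsilon n^2r_3$. W.h.p., each of (2) and (3) has a minimizer that does not return $\mathcal X_0$.*

**Remark 1.** In the Gaussian model the critical sampling ratio is
$$\frac{m_*}{n^2n_3}\sim\frac{r_3}{n_3}\,\psi_*(\beta),$$
which answers the second question. The term $(r_3-r)\psi(0,\lambda)$ gives the price of superfluous columns. By (4), adding noise $z$ to $y$ leaves every minimizer of $F$ with recovery error at most $C\|z\|/\sqrt{nr_3}$.

**Theorem 2 (Spurious minima).** *In the Gaussian model, fix $k\ge1$ with $4^k\beta<1$, and let $r\ge7^k$. Consider (3) with every entry observed, that is, with $\Phi$ replaced by the identity. W.h.p. it has strict local minimizers with tubal rank $4^kR$ and objective value at least $(1+c)\nu$. As $r$ grows, their number is $e^{\Omega(r\log r)}$, even after identifying transforms that differ by column order and signs.*

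**Remark 2.** At these points, first-order optimality gives $\Lambda_s\in\partial\|Z_s\|_*$ such that the matrix $(\langle\Lambda_s,Z_{s'}\rangle)$ is symmetric. With multiplier $\sum_s\Lambda_s\otimes l_s$, they are therefore fixed points of the ADMM in [1] for every large penalty parameter. Hence the global convergence claimed there (Supplement, Theorem 4) cannot hold from an arbitrary start.

**Theorem 3 (Global convergence).** *In the Gaussian model, fix $\delta>\psi_*(\beta)$, let $m=\lceil\delta n^2r\rceil$, and assume $r^4\zeta\to0$. Take $\lambda$ from Theorem 1. There are constants $\tau,C_1$ such that w.h.p., after any number $i\ge0$ of refinement steps, Algorithm 1 satisfies*
$$\|L-L_*\|_F+\frac{\|\mathcal Z\times_3L-\mathcal X_0\|_F}{\|\mathcal X_0\|_F}\le2^{-2^i},$$
*where $L_*$ is $L_0$ up to column order and signs.*

For $n_3=n$, the hypothesis allows $r\le n^{1/9}$.

### 3.4 Solving Algorithm

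**Algorithm 1** Sequential transform learning

**Input:** $y,\Phi,r$ and the constants $\lambda,\tau,C_1$. The symbol $\propto$ means normalization to unit length.

1. Set $\mathcal Y=(n/m)\Phi^*y$. Let $\hat P$ project onto the top $r$ eigenvectors of the Gram matrix of its frontal slices.
2. For $s=1,\dots,r$:
   - Draw $g\sim N(0,I_{n_3})$ and set $l\propto(\hat P-\sum_{i<s}\hat l_i\hat l_i^T)g$.
   - Repeat $\lceil C_1r\log n\rceil$ times: set $Z=\mathrm{SVT}_\tau(\mathcal Y[l])$, then $l\propto(\langle Y^{(k)},Z\rangle)_k$.
   - Set $\hat l_s=l$.
3. Set $L=\mathrm{polar}([\hat l_1,\dots,\hat l_r])$ and choose $\mathcal Z\in\arg\min F(\cdot,L)$.
4. Refine repeatedly. Over $\mathcal Z'$ and $D$ with $L^TD+D^TL=0$, minimize
$$\lambda\|\mathcal Z'\|_*+\|\Phi(\mathcal Z'\times_3L+\mathcal Z\times_3D)-y\|+C_1r\big(\|\mathcal Z'-\mathcal Z\|_F^2+n\|D\|_F^2\big),$$
and replace $(\mathcal Z,L)$ by $(\mathcal Z',\mathrm{polar}(L+D))$.

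### 3.5 Computational Complexity Analysis

Step 2 makes $O(r^2\log n)$ updates, each costing $O(n^3+n^2n_3)$. Steps 3 and 4 are semidefinite programs of polynomial size, and accuracy $\epsilon$ needs $O(\log\log(1/\epsilon))$ of them. Errors from solving them inexactly enter recursion (15) additively, so the running time is polynomial.

## 4 Conclusion

Under Gaussian measurements, not knowing the transform leaves the leading-order sample complexity unchanged. The joint model has poor local minima, and sequential learning avoids them.

**Limitations** The transition is not proved for entry sampling or sparse corruption, the two tasks simulated in [1]. The right factors are assumed Gaussian, and the ranks are proportional to $n$. The range of $r$ in Theorem 3 is probably not optimal.

# Supplementary Material

## A Notations and Preliminaries

For a unit vector $l$, let $q_j=\langle u_j,l\rangle$, so that $\mathcal X_0[l]=M(q):=\sum_jq_jM_j$. The numbers $p_j=q_j^2$ and $p_0=1-\|q\|^2$ form a probability vector $p$. Let $\theta(q)$ be the distance from $q$ to $\{0,\pm e_1,\dots,\pm e_r\}$.

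The tensor $\mathcal G\in\mathbb R^{n\times n\times n_3}$ and the matrices $G,V\in\mathbb R^{n\times n}$ have $N(0,1/n)$ entries, all independent of each other and of the factors. Let $E_j$ be the product $UV'^T$ from a compact SVD $M_j=U\Sigma V'^T$, with $E_0=0$. Let $\mathcal P_j^\perp$ project a matrix off both the column space and the row space of $M_j$. The nearest point to $G$ in $\lambda\partial\|M_j\|_*$ is
$$W_j(G)=\lambda E_j+\mathrm{clip}_\lambda(\mathcal P_j^\perp G).$$
Write $\psi_j=\psi(\beta_j,\lambda)$. By the quarter-circle law, uniformly in $j$ and $\lambda$,
$$\mathbb E\|G-W_j(G)\|_F^2=(\psi_j+o(1))n,\qquad \psi_0+\lambda^2\beta_j\le\psi_j+o(1). \tag{5}$$
The second relation holds because $\mathrm{clip}_\lambda G$ is at least as close to $G$ as $\mathrm{clip}_\lambda(\mathcal P_j^\perp G)$ is.

**Lemma 1 (Concavity in the squared weights).** *Put $S_j=V^TA_jA_j^TV$. For $Y=M(q)+\alpha G$, the matrix $Y^TY$ has the law of $\alpha^2V^TV+\sum_jq_j^2S_j$. Hence $\mathbb E\operatorname{tr}h(Y^TY)$ is concave in $(q_j^2)_j$ for every concave $h$ of at most linear growth.*

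*Proof.* The columns of $Y$ are independent $N(0,\Sigma/n)$ vectors, where $\Sigma=\alpha^2I+\sum_jq_j^2A_jA_j^T$. So $Y$ has the law of $\Sigma^{1/2}V$. Finally, $\operatorname{tr}h(\cdot)$ is concave whenever $h$ is. ∎

Wick's formula gives $\mathbb E\|V^TDV\|_F^2\ge\|D\|_F^2$ for symmetric $D$. Testing $A_iA_i^T-A_jA_j^T$ against $\Pi_j$ and using separation, we obtain
$$\mathbb E\|S_i-S_j\|_F^2\ge cn\qquad(0\le j<i\le r). \tag{6}$$
Let $\mathcal E$ be the event that $\|V\|$ and all $\|S_j\|$ are at most a suitable constant $C$. It has probability at least $1-e^{-cn}$. By Cauchy–Schwarz, (6) remains true with the expectation restricted to $\mathcal E$. These facts also hold in the Gaussian model, with expectations taken over the $A_j$ as well.

**Lemma 2 (Uniform concentration).** *Let $\xi(l)=(\mathcal X_0[l],\mathcal G[l])$, and let $f$ satisfy*
$$|f(z)-f(z')|\le C(\sqrt n+\|z\|_F+\|z'\|_F)\|z-z'\|_F .$$
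*For every fixed $b$, with probability at least $1-n^{-b}$,*
$$\sup_{\|l\|,\|l'\|\le1}\big|f(\xi(l),\xi(l'))-\mathbb Ef(\xi(l),\xi(l'))\big|\le C_b\,\zeta n .$$
*This holds for fixed $A_j$ with $\|A_j\|\le K$, in the Gaussian model, and after deleting any slices from (1).*

*Proof.* Clip all $A_j,B_j$ at a large constant spectral norm. By Cauchy–Schwarz over $j$, each $\xi(l)$ becomes a $C/\sqrt n$-Lipschitz function of the underlying standard Gaussians, with $\mathbb E\|\xi(l)\|_F\le C\sqrt n$. Then project $\xi(l)$ onto a Frobenius ball of radius $2C\sqrt n$. The modified $f$ is $C$-Lipschitz in the Gaussians.

Take an $n^{-2}$-net of pairs $(l,l')$, of size $e^{O(n_3\log n)}=e^{o(n^2)}$. Gaussian concentration bounds all deviations on the net by $C_b\sqrt{n_3\log n}=C_b\zeta n$. Except with probability $e^{-cn}$, neither modification is active anywhere on the net. The expectations therefore change by $o(1)$. Linearity of $\xi$ extends the bound from the net to all pairs. ∎

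**Lemma 3.** *Let $\lambda\le2$. W.h.p., for all unit $l$, all $q$, all $0\le j\le r$, and all $w\in\mathbb R^r$ with $w_j=0$ (no restriction if $j=0$):*

*(a) $\|M(q)\|_F^2=(1+O(\zeta))\sum_iq_i^2\|M_i\|_F^2$, and $\|M_i\|_F^2,\|M_i\|_*\in[cn,Cn]$ for $i\ge1$.*

*(b) $\|\mathcal P_j^\perp M(w)\|_*\ge cn\|w\|$, and $|\langle N,M(w)\rangle|\le C\zeta n\|w\|$ for $N\in\{E_j,W_j(\mathcal G[l]),\mathcal G[l]\}$.*

*(c) $\|\mathcal G[l]\|_F\le2\sqrt n$ and $\|\mathcal G[l]-W_j(\mathcal G[l])\|_F^2=(\psi_j+o(1))n$.*

*Proof.* Apply Lemma 2, conditioning on $M_j$ for (b) and (c). We have $\mathbb E\|M(q)\|_F^2=\sum_iq_i^2\|A_i\|_F^2$. The inner products have mean zero, and (5) gives the mean in (c).

For unit $w$, the matrix $N=\mathcal P_j^\perp M(w)$ has the singular values of $\Sigma^{1/2}V'$. Here $\Sigma=\sum_iw_i^2\Pi_jA_iA_i^T\Pi_j$, and $V'$ consists of $n-R_j$ columns of $V$. Separation gives $\operatorname{tr}\Sigma\ge n/K$, $\|\Sigma\|\le K^2$ and $n-R_j\ge n/K^3$. Since $\|N\|_*\ge\|N\|_F^2/\|N\|$, we get $\mathbb E\|N\|_*\ge cn$. The case $j=0$ gives the lower bound on $\|M_i\|_*$. ∎

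## B The Proof of the Phase Transition Theorem

### B.1 Two Inequalities for One Column

Define the Moreau envelope
$$\mathrm{env}(Y)=\min_Z\Big\{\tfrac12\|Y-Z\|_F^2+\lambda\|Z\|_*\Big\}=\max_{\|W\|\le\lambda}\Big\{\langle W,Y\rangle-\tfrac12\|W\|_F^2\Big\},$$
and put
$$\Psi(l,t)=\tfrac12\|\mathcal G[l]\|_F^2-\mathrm{env}\big(\mathcal G[l]+tM(q)\big)+\lambda t\sum_jp_j\|M_j\|_* .$$

**Lemma 4.** *W.h.p., $\|M(q)\|_*\ge\sum_jp_j\|M_j\|_*+cn\,\theta(q)$ for all $\|q\|\le1$.*

**Lemma 5.** *Fix $\eta>0$, and let $\lambda\le2$ be bounded away from zero. W.h.p., for all unit $l$ and all $t>0$,*
$$\Psi(l,t)\le\frac n2\Big(\sum_{j=0}^rp_j\psi_j+\eta\Big).$$

The weights $p_j$ enter linearly, so the transform essentially drops out when we sum over its columns.

### B.2 Proof of Theorem 1

**Proof of (a).** Let $\lambda_*\le2$ minimize $m(\cdot)$. Take $\lambda=\max(\lambda_*,\sqrt\varepsilon/2)$ and $\eta=\varepsilon/8$. Then
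$$N:=m(\lambda)+2\eta n^2r_3\le m_*+\varepsilon n^2r_3/2 .$$

Given $(\mathcal Z,L)$, let $q^s$ correspond to $l_s$, and put $\mathcal H=\mathcal Z\times_3L-\mathcal X_0$. Decompose $\mathcal H$ orthogonally into
$$\mathcal H_\parallel=\sum_s\big(Z_s-M(q^s)\big)\otimes l_s,\qquad \mathcal H_\perp=-\sum_jM_j\otimes(I-LL^T)u_j .$$
Let $\kappa_j=1-\sum_s(q_j^s)^2\in[0,1]$ and $\kappa=\sum_j\kappa_j$. Lemma 3(a) and (b) give
$$\|\mathcal H_\perp\|_F^2\ge(1-o(1))\sum_j\kappa_j\|M_j\|_F^2,\qquad
|\langle\mathcal G,\mathcal H_\perp\rangle|\le C\zeta n\sum_j\sqrt{\kappa_j}\le C\zeta\sqrt{nr}\,\|\mathcal H\|_F. \tag{7}$$

Test the minimum defining $\mathrm{env}$ at $tZ_s$, apply Lemma 5, and sum over $s$. The weights $p_0$ sum to $r_3-r+\kappa$, so
$$t\langle\mathcal G,\mathcal H_\parallel\rangle-\tfrac{t^2}2\|\mathcal H_\parallel\|_F^2-\lambda t\|\mathcal Z\|_*+\lambda t\sum_j(1-\kappa_j)\|M_j\|_*
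\le\tfrac n2\Big[\sum_j(1-\kappa_j)\psi_j+(r_3-r+\kappa)\psi_0+\eta r_3\Big].$$
Since $\|M_j\|_*^2\le R_j\|M_j\|_F^2$, the first bound in (7) gives
$$\lambda t\sum_j\kappa_j\|M_j\|_*-\tfrac{t^2}2\|\mathcal H_\perp\|_F^2\le\tfrac n2\sum_j\kappa_j\big(\lambda^2\beta_j+o(1)\big).$$
Add these two inequalities. By (5), the total right side is at most $N/(2n)$. Divide by $t$, optimize over $t$, and use the second bound in (7). W.h.p., for all $(\mathcal Z,L)$,
$$\langle\mathcal G,\mathcal H\rangle-\lambda(\|\mathcal Z\|_*-\nu)\le\big(\sqrt{N/n}+C\zeta\sqrt{nr}\big)\|\mathcal H\|_F. \tag{8}$$

We use Gordon's min–max comparison [10, 11] in the following form, which needs no convexity. Let $g\sim N(0,I_m/n)$. For any family of pairs $(h,b)$ with $\|h\|_F=1$ and $b\in\mathbb R$,
$$\Pr\big[\inf(\|\Phi h\|+b)<x\big]\le2\Pr\big[\inf(\|g\|-\langle\mathcal G,h\rangle+b)\le x\big].$$
General families follow from finite ones by separability.

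Condition on $\mathcal X_0$, and take $h=\mathcal H/\|\mathcal H\|_F$ and $b=\lambda(\|\mathcal Z\|_*-\nu)/\|\mathcal H\|_F$. W.h.p. $\|g\|\ge\sqrt{m/n}-1$. Also $m_*\le m(0)=n^2r_3$, so $\sqrt{m/n}-\sqrt{N/n}\ge c\sqrt{nr_3}$. Thus (8) proves (4) for $\mathcal H\ne0$, and continuity covers $\mathcal H=0$.

The truth is feasible with value $\nu$. By (4), every minimizer of (2) or (3) has $\mathcal H=0$. Then $\kappa=0$ and $Z_s=M(q^s)$, and Lemma 4 gives
$$\|\mathcal Z\|_*\ge\nu+cn\sum_s\theta(q^s). \tag{9}$$
So each $q^s$ is $0$ or some $\pm e_j$. Since $\kappa_j=0$, every $j$ occurs.

**Proof of (b).** We use [8, Theorems II and 4.3]. Let $f$ be a norm on $\mathbb R^d$, let $x\ne0$, and put
$$J=\inf_{t\ge0}\mathbb E\operatorname{dist}^2(g,t\,\partial f(x)),\qquad g\sim N(0,I_d).$$
The probability that $x$ uniquely minimizes $f$ given $m$ Gaussian measurements is at most $\eta$ whenever
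$$m\le J-\frac{2\max_{v\in\partial f(x)}\|v\|}{f(x/\|x\|)}-\sqrt{8d\log(4/\eta)} .$$
For (2) we have $d=n^2r_3$, the fraction is at most $2\sqrt{nr_3}$, and $J=m_*+o(d)$ by (5). Hence w.h.p. (2) has a minimizer of value at most $\nu$ that does not return $\mathcal X_0$.

This point is feasible for (3). By (9), every representation of $\mathcal X_0$ costs at least $\nu$. So (3) also has a minimizer that does not return $\mathcal X_0$. ∎

### B.3 Proof of Lemma 4

Suppose first that $\theta=\theta(q)\le\theta_0$, a small constant. Changing the sign of $q$ if needed, write $q=ae_j+w$ with $a\in[1-\theta,1]$, $w_j=0$ and $\|w\|\le\theta$. If the nearest vertex is $0$, take $j=0$ and $w=q$. The subgradient inequality gives
$$\|M(q)\|_*\ge a\|M_j\|_*+\langle E_j,M(w)\rangle+\|\mathcal P_j^\perp M(w)\|_*. \tag{10}$$
By Lemma 3, this exceeds $\sum_ip_i\|M_i\|_*$ by at least
$$a(1-a)\|M_j\|_*+cn\|w\|-Cn\|w\|^2 ,$$
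which is at least $c'n\theta$ for small $\theta_0$.

Now suppose $\theta>\theta_0$. The function $\sqrt x+cx^2$ is concave on $[0,C]$ for small $c$. So, on $\mathcal E$,
$$\operatorname{tr}\Big(\sum_jp_jS_j\Big)^{1/2}-\sum_jp_j\operatorname{tr}S_j^{1/2}\ge\frac c2\sum_{i,j}p_ip_j\|S_i-S_j\|_F^2 .$$
Off $\mathcal E$ the left side is nonnegative. Lemma 1 and (6) give
$$\mathbb E\|M(q)\|_*-\sum_jp_j\mathbb E\|M_j\|_*\ge cn\Big(1-\sum_jp_j^2\Big)\ge cn\big(1-\max_jp_j\big)\ge cn\theta^2/2 .$$
Lemma 2 removes the expectations at a cost of $o(n)$. ∎

### B.4 Proof of Lemma 5

The dual formula for $\mathrm{env}$ shows that, whenever $\|W\|\le\lambda$,
$$\Psi(l,t)\le\tfrac12\|\mathcal G[l]-W\|_F^2-t\langle W,M(q)\rangle+\lambda t\sum_ip_i\|M_i\|_*. \tag{11}$$
We choose a large constant $K'$, and then a large constant $T$.

**Case 1: $t\theta\ge K'$.** Take $W\in\lambda\partial\|M(q)\|_*$. Lemmas 3(c) and 4 give $\Psi\le8n-\lambda cK'n\le0$.

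**Case 2: $t\theta<K'$ and $t>T$.** Since $\Psi$ is even in $l$, we may write $q=ae_j+w$ as in Section B.3. Take $W=W_j(\mathcal G[l])$, so that $\langle W,M_j\rangle=\lambda\|M_j\|_*$. Using $a\ge a^2$ and Lemma 3,
$$\Psi\le\tfrac n2(\psi_j+o(1))+C\zeta nt\theta+Cnt\theta^2 .$$
Here $t\theta^2\le K'^2/T$. Also $1-p_j\le2K'/T$, so $\psi_j\le\sum_ip_i\psi_i+CK'/T$. A large $T$ gives the claim.

**Case 3: $t\le T$.** Lemma 2, with $l'=(t/T)l$, gives $\Psi=\mathbb E\Psi+o(n)$ uniformly. We have $\mathrm{env}(Y)=\operatorname{tr}h(Y^TY)$ for the concave function
$$h(x)=x/2\ \ (x\le\lambda^2),\qquad h(x)=\lambda\sqrt x-\lambda^2/2\ \ (x>\lambda^2).$$
By Lemma 1, $\mathbb E\Psi$ is a convex function of $p$ on the simplex. At the vertex $p_j=1$, inequality (11) with $W=W_j$ and (5) bound it by $\frac n2(\psi_j+o(1))$. Jensen's inequality finishes the proof. ∎

## C The Proof of the Spurious Minima Theorem

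### C.1 A Rigid Orthogonal Matrix

Call an orthogonal matrix $Q$ *rigid* if no nonzero $\Delta$ supported on the support of $Q$ satisfies $Q^T\Delta+\Delta^TQ=0$. Let $Q_1$ be the classical circulant weighing matrix with first row $\frac12(-1,1,1,0,1,0,0)$. It is orthogonal, and any two rows, or two columns, overlap in exactly two positions.

**Lemma 6.** *Every Kronecker power $Q_1^{\otimes k}$ is rigid.*

*Proof.* Let $k=1$, and write $\Delta=Q_1\circ T$ as an entrywise product. Suppose rows $a,b$ overlap in columns $c,d$. Linearized orthogonality of these rows and of these columns gives
$$T_{ac}+T_{bc}=T_{ad}+T_{bd},\qquad T_{ac}+T_{ad}=T_{bc}+T_{bd}.$$
Thus $T_{ac}=T_{bd}$ and $T_{ad}=T_{bc}$.

Put $T_x(a)=T_{a,a+x}$, with indices modulo 7. For $x\in\{1,2,4\}$, rows $a$ and $a+x$ overlap in columns $a+x$ and $a+2x$. Hence $T_x(a)=T_x(a+x)$ and $T_{2x}(a)=T_0(a+x)$. So $T$ is constant on the support, and the linearized unit-norm condition forces $T=0$.

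In general, $\Delta\mapsto Q\Delta^TQ$ is a symmetric orthogonal involution. Rigidity says exactly that its compression to the support of $Q$ has spectrum in $(-1,1]$. These compressions tensorize under Kronecker products, and $(-1,1]$ is closed under multiplication. ∎

### C.2 Proof of Theorem 2

The $M_j$ are linearly independent by Lemma 3(a). So the feasible points are $L=L_0Q$ and $Z_s=M(q^s)$, where $Q=[q^1,\dots,q^r]$ is orthogonal. The objective is $f(Q)=\sum_s\|M(q^s)\|_*$.

Choose $\lfloor r/7^k\rfloor$ disjoint groups of $7^k$ indices. Let $Q$ equal $Q_1^{\otimes k}$ on each group and the identity elsewhere. Each column $q$ has entries of equal magnitude on its support $J$, and $M(q)$ has rank $|J|R$ almost surely. Over all groupings there are only polynomially many such columns, so the estimates below hold for all of them at once.

Define $E$ and $\mathcal P^\perp$ from $M(q)$ as in Section A. Split $v=v^{\rm on}+v^{\rm off}$ according to $J$, and note that $\mathcal P^\perp M(v^{\rm on})=0$. Since $4^k\beta<1$, the merged left factor is separated from every $A_i$ with $i\notin J$, w.h.p. The proof of Lemma 3(b) therefore gives
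$$\langle E,M(v^{\rm off})\rangle+\|\mathcal P^\perp M(v^{\rm off})\|_*\ge cn\|v^{\rm off}\|.$$

Let $\phi(q)=\mathbb E\|M(q)\|_*$. By Lemma 1 and exchangeability, $q$ maximizes $\phi$ among unit vectors supported on $J$. For unit $v$ supported on $J$ and $0<h\le1$, convexity and Lemma 2 yield
$$h\langle E,M(v)\rangle\le\|M(q+hv)\|_*-\|M(q)\|_*\le\phi(q)\big(h\langle q,v\rangle+h^2/2\big)+C\zeta n .$$
Taking $h=\sqrt\zeta$ and both signs of $v$ gives $\langle E,M(v)\rangle=\phi(q)\langle q,v\rangle+O(\sqrt\zeta\,n)$.

Now let $Q+\Delta$ be orthogonal, so that $\langle q^s,\Delta_s\rangle=-\|\Delta_s\|^2/2$. The subgradient inequality, as in (10), gives
$$f(Q+\Delta)-f(Q)\ge n\sum_s\big(c\|\Delta_s^{\rm off}\|-C\sqrt\zeta\,\|\Delta_s\|-C\|\Delta_s\|^2\big).$$
Apply Lemma 6 to each diagonal block of $Q^T\Delta+\Delta^TQ=-\Delta^T\Delta$. The blocks have bounded size, so
$$\sum_s\|\Delta_s\|\le C\sum_s\big(\|\Delta_s^{\rm off}\|+\|\Delta_s\|^2\big).$$
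Consequently $f(Q+\Delta)-f(Q)\ge cn\sum_s\|\Delta_s\|$ when $\max_s\|\Delta_s\|$ is below a small constant. This proves strict local minimality.

At least half the columns lie in groups, so (9) gives $f(Q)\ge(1+c)\nu$. Finally, the column supports determine the grouping, and there are $e^{\Omega(r\log r)}$ groupings. ∎

## D Convergence Analysis of Algorithm 1

In Sections D.1 and D.2, expectations include the $A_j$.

### D.1 The One-Column Update

Put $\alpha=\delta^{-1/2}$. Decomposing $\Phi$ along $\mathcal X_0$, we can couple it with $\mathcal G$ so that
$$\Phi^*y=\frac{\|y\|^2}{\|\mathcal X_0\|_F^2}\mathcal X_0+\|y\|\Big(\mathcal G-\frac{\langle\mathcal G,\mathcal X_0\rangle}{\|\mathcal X_0\|_F^2}\mathcal X_0\Big).$$
Concentration of the scalar coefficients gives, w.h.p.,
$$\mathcal Y=(1+O(\zeta))\mathcal X_0+(\alpha+O(\zeta))\mathcal G .$$
By Lemma 2, the Gram matrix in Step 1 is $n(L_0L_0^T+\alpha^2I)+O(\zeta n)$ in spectral norm. The Davis–Kahan theorem gives $\|\hat P-L_0L_0^T\|\le C\zeta$.

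**Lemma 7.** *For a small constant $\tau$, w.h.p. every unit $l$ satisfies*
$$\tfrac1n\big(\langle Y^{(k)},\mathrm{SVT}_\tau(\mathcal Y[l])\rangle\big)_k=d_0l+\sum_{j\ge1}d_jq_ju_j+O(\zeta)$$
*in Euclidean norm. The coefficients depend on $l$ and satisfy $0\le d_0\le\alpha^2$. For $i,j\ge1$ they satisfy $c\le d_j\le1$, and $d_i-d_j\ge c(q_i^2-q_j^2)$ whenever $q_i^2\ge q_j^2$.*

*Proof.* The left side is the gradient of $\frac1{2n}\|\mathrm{SVT}_\tau(\mathcal Y[l])\|_F^2$. Replacing $\mathcal Y$ by $\mathcal X_0+\alpha\mathcal G$ changes it by $O(\zeta)$. Let
$$h(x)=(\sqrt x-\tau)_+^2,\qquad S=\alpha^2V^TV+\sum_jq_j^2S_j .$$
Lemmas 1 and 2 give the expansion, with
$$d_0=\tfrac{\alpha^2}n\mathbb E\operatorname{tr}\big(h'(S)V^TV\big),\qquad d_j=\tfrac1n\mathbb E\operatorname{tr}\big(h'(S)S_j\big).$$
The upper bounds follow from $0\le h'\le1$.

Let $N$ count the eigenvalues of $S$ below $4\tau^2$. Since $S\succeq\alpha^2V^TV$, the quarter-circle law gives $\mathbb EN\le2\tau n/\alpha$ for large $n$. Above $4\tau^2$ we have $h'\ge1/2$. So $\operatorname{tr}(h'(S)S_j)\ge\frac12(\operatorname{tr}S_j-CN)$ on $\mathcal E$, and $d_j\ge c$ for small $\tau$.

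Let $S'$ be $S$ with $q_i^2$ and $q_j^2$ exchanged. By exchangeability,
$$2n(q_i^2-q_j^2)(d_i-d_j)=\mathbb E\operatorname{tr}\big[(h'(S)-h'(S'))(S-S')\big].$$
In terms of eigenpairs $(x_a,v_a)$ of $S$ and $(x'_b,v'_b)$ of $S'$, the trace equals
$$\sum_{a,b:\,x_a\ne x_b'}\frac{h'(x_a)-h'(x_b')}{x_a-x_b'}\,\big(v_a^T(S-S')v_b'\big)^2 .$$
All terms are nonnegative. On $\mathcal E$ the quotient is at least $c\tau$ when $x_a\ge4\tau^2$, because $h''(x)=\tau x^{-3/2}/2$ for $x>\tau^2$. So, on $\mathcal E$, the trace is at least
$$c\tau(q_i^2-q_j^2)^2\big(\|S_i-S_j\|_F^2-CN\big).$$
For small $\tau$, (6) gives the claim. If $q_i^2=q_j^2$, then $d_i=d_j$ by symmetry. ∎

### D.2 Convergence from Random Starts

Relabel so that $|q_1|$ is largest. Put $\rho_j=|q_j/q_1|$ for $j\ge2$, $\rho_0=\sqrt{p_0}/|q_1|$, and $\rho=\max_{j\ne1}\rho_j$. If $\rho\le1$, then $q_1^2\ge1/(r+1)$. Apart from its error term, the update in Lemma 7 multiplies $\rho_j$ by at most $1-cq_1^2(1-\rho_j^2)$. Therefore
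$$\rho^+\le\rho-\frac cr\rho(1-\rho)+C\sqrt r\,\zeta. \tag{12}$$
The right side is increasing in $\rho$.

If initially $1-\rho\gg r^{3/2}\zeta$, then $\rho=O(r^{3/2}\zeta)$ after $O(r\log n)$ steps, and it stays that small. From then on $q_1^2\ge1/2$, and the tangent $x$ of the angle between $l$ and $\pm u_1$ obeys $x^+\le(1-c)x+C\zeta$. After $O(\log n)$ further steps, $l$ is within $C\zeta$ of $\pm u_1$.

Suppose the earlier rounds found distinct columns to this accuracy, and let $I$ index the remaining ones. Before normalization, the starting vector is
$$\sum_{j\in I}g_ju_j+Ng,$$
where the $g_j$ are independent standard normals, and $N$ is independent of $g$ with $\|N\|_F\le Cr\zeta$. Except with probability $O(r^2\zeta+r\sqrt\zeta)$, all of the following hold:

- $\|Ng\|\le\sqrt\zeta/4$.
- The largest $|g_j|$ exceeds zero and all the others by at least $\sqrt\zeta$.
- The largest $|g_j|$ is at most $\zeta^{-1/8}$.

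The leading index then lies in $I$, and $1-\rho\ge\zeta^{5/8}/2\gg r^{3/2}\zeta$. Since $r^4\zeta\to0$, all $r$ rounds succeed w.h.p. In Step 3 we thus have $\|L-L_*\|_F\le C\sqrt r\,\zeta$.

### D.3 Refinement and Proof of Theorem 3

Let $e=(F(\mathcal Z,L)-\lambda\nu)/n$, and suppose $e$ is below a small constant. By (4) and (7), $\|\mathcal H\|_F\le Ce\sqrt{n/r}$ and $\kappa\le Ce^2$. Also
$$\sum_s\|M(q^s)\|_*\le\|\mathcal Z\|_*+\sqrt{nr}\,\|\mathcal H\|_F\le\nu+Cne .$$
Lemma 4 now gives $\sum_s\theta(q^s)\le Ce$. Since $\sum_s(1-\|q^s\|^2)=\kappa$, no $q^s$ is near $0$. By orthogonality, different columns are near different $\pm u_j$. Hence some signed reordering $(\mathcal Z_*,L_*)$ of the truth satisfies
$$\|L-L_*\|_F+\|\mathcal Z-\mathcal Z_*\|_F/\sqrt n\le Ce. \tag{13}$$

View $\Phi$ as a Gaussian $m\times n^2\times n_3$ tensor. Its injective norm is at most $2(\sqrt m+n+\sqrt{n_3})/\sqrt n$ w.h.p. Summing over columns gives, for all $\mathcal Z$ and $D$,
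$$\|\Phi(\mathcal Z\times_3D)\|\le C\sqrt{nr}\,\|\mathcal Z\|_F\|D\|_F. \tag{14}$$
Comparing with $\mathcal Z_*$ in Step 3 shows that the initial value is $e_0\le Cr^{3/2}\zeta$.

Let $\tilde F(\mathcal Z',D)$ be the objective of Step 4 without its quadratic term. Since $\|\mathcal Z\|_F\le C\sqrt{nr}$, (14) gives, for every $L'$,
$$|F(\mathcal Z',L')-\tilde F(\mathcal Z',D)|\le C\sqrt{nr}\,\|\mathcal Z'-\mathcal Z\|_F\|L'-L\|_F+Cnr\|L'-L-D\|_F .$$
We apply this twice.

For $L'=\mathrm{polar}(L+D)$ we have $\|L'-L\|_F\le2\|D\|_F$ and $\|L'-L-D\|_F\le\|D\|_F^2/2$. So, for large $C_1$, the new value of $F$ is at most the optimal value in Step 4.

To bound that value, take $\mathcal Z'=\mathcal Z_*$ and $L'=L_*$, and let $D$ be the projection of $L_*-L$ onto the constraint space. Then $\|D\|_F\le\|L_*-L\|_F$ and $\|L_*-L-D\|_F\le\|L_*-L\|_F^2/2$. With (13), this gives
$$e_{i+1}\le Cr\,e_i^2. \tag{15}$$
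Since $Cre_0=O(r^{5/2}\zeta)\to0$, inequalities (15), (13) and (4) prove Theorem 3. ∎
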